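\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,times}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\I}{\mathcal{I}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Dm}{\nabla^m}

\begin{document}

\title{Convergence of the Penalized Derivative\\ of Smoothing Splines under Arbitrary Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A smoothing spline penalizes the $L^2$ norm of an $m$th derivative.
We ask whether the regularization coefficient $\lambda_n$ can be chosen so that this derivative converges in $L^q$, or pointwise, for every design distribution of full support.
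For convergence in $L^q$ we show that such a choice exists if and only if the dimension is one or $q=2$.
In one dimension we find all such sequences: $\lambda_n=n^{-p}$ works exactly when $0<p<\frac{2m}{2m+1}$ if $q\le 4m$, and exactly when $0<p\le\frac{2m-1}{2m-2/q}$ if $4m<q\le\infty$.
The conditions for $q=1$ and $q=\infty$ are also necessary and sufficient for convergence at almost every point and at every Lebesgue point, respectively.
One ingredient is an extension of Shadrin's theorem on de Boor's conjecture from interpolating splines to smoothing splines.
\end{abstract}

\section{Introduction}

Let $\I=[0,1]^d$ and let $m>\frac d2$ be an integer.
In the smoothing spline problem \cite{wahba90} an unknown function $\mu^\dagger$ on $\I$ is observed through
\[ y_i=\mu^\dagger(t_i)+\epsilon_i,\qquad i=1,\dots,n, \]
where the design points $t_i$ are drawn from a distribution $\phi_T$ and the $\epsilon_i$ are centered errors.
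The estimator $\mu^n$ is the element of the Sobolev space $H^m$ that minimizes
\begin{equation}\label{eq:fn}
f_n(\mu)=\frac1n\sum_{i=1}^n\big(y_i-\mu(t_i)\big)^2+\lambda_n\|\Dm\mu\|_{L^2}^2 .
\end{equation}

Thorpe and Johansen \cite{thorpe18} treat this estimator as an instance of an abstract spline model.
They work in the space $H^m$ itself, rather than in a larger space, and ask very little of $\phi_T$.
Their conclusion is that $F(\mu^n)\to F(\mu^\dagger)$ in probability for each bounded linear functional $F$ when $\lambda_n=n^{-p}$ and $0<p\le\frac12$.
What frees them from conditions on the design is a contraction property of the spline $S_n\mu$ fitted to noiseless values of $\mu$ (compare \cite[Lemma 3.11]{thorpe18}).
Expressed through the penalty it reads
\begin{equation}\label{eq:contraction}
\|\Dm S_n\mu\|_{L^2}\le\|\Dm\mu\|_{L^2}\qquad\text{for all design points and all }\lambda_n>0 .
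\end{equation}

Bounded functionals on $H^m$ do not see the values of the penalized derivative $\Dm\mu^n$, such as the second derivative of a cubic spline at a point.
It is natural to ask whether \eqref{eq:contraction}, and the freedom from design conditions that comes with it, is peculiar to Hilbert space.
Does $\Dm\mu^n$ converge pointwise, uniformly, or in $L^q$, whatever the design? If so, for which $\lambda_n$?

The answer depends on the dimension.
For $d=1$ we show that \eqref{eq:contraction} holds in every $L^q$, $1\le q\le\infty$, up to a constant depending only on $m$.
We then determine the sequences $\lambda_n$ for which $\mu^n\to\mu^\dagger$ in the Sobolev space $W^{m,q}$ for every design of full support.
For $\lambda_n=n^{-p}$ the condition is
\begin{equation}\label{eq:range}
0<p<\frac{2m}{2m+1}\quad\text{if } q\le 4m,\qquad\qquad 0<p\le\frac{2m-1}{2m-2/q}\quad\text{if } q>4m .
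\end{equation}
Up to $q=4m$ the uniform design is the least favourable one, and beyond that value designs with tight clusters are worse.
We obtain exact conditions for pointwise convergence as well.
The range $0<p\le\frac12$ of \cite{thorpe18} turns out to be exactly the range that serves all $m$ and $q$ at once.
For $d\ge2$ and $q\ne2$ the analogue of \eqref{eq:contraction} is false, and no sequence $\lambda_n$ works for all designs.

Earlier results on the convergence of splines and their derivatives fall into two groups.
The first measures the error in Hilbert norms, see for example \cite{cox84,fischer20,ragozin83,rice83}.
The exponent $\frac{2m}{2m+1}$ is familiar from that setting, and our interest is in $q\neq2$.
The second group gives pointwise and uniform bounds.
It includes the equivalent kernel method \cite{eggermont06,nychka95,silverman84} and the recent work on derivatives of kernel ridge regression by Tuo and Zou \cite{tuo24} and by Hou and Li \cite{hou26}.
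These results provide rates, but they need a regular design, typically one that is quasi-uniform or has a density bounded above and below.
Moreover, the pointwise results of \cite{hou26,tuo24} for an $H^m$ penalty stop at derivatives of order less than $m-\frac d2$.
Here the design may be singular or atomic, the derivative has order $m$, and $\mu^\dagger$ has no smoothness beyond that of the norm in which the error is measured.

The closest results for arbitrary points concern interpolation.
Shadrin \cite{shadrin01} proved de Boor's conjecture that orthogonal projections onto splines are bounded in $L^\infty$ independently of the knots.
This amounts to an $L^\infty$ version of \eqref{eq:contraction} in the limit $\lambda_n=0$.
Passenbrunner and Shadrin \cite{passenbrunner14} added a maximal inequality and convergence at Lebesgue points.
To pass to $\lambda_n>0$ we use the fact that a regularized least squares fit is an average of interpolants on random subsets of the data.
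This is known from work on determinantal sampling \cite{derezinski20,mutny20}, and for penalties with a null space it is due to Fanuel, Schreurs and Suykens \cite{fanuel22}.
We have not seen it combined with Shadrin's theorem.
The advantage of doing so is that no approximation of the smoothing kernel is needed.

The paper is arranged as follows.
Section~\ref{sec:prelim} fixes notation, quotes the results on spline projections that we use, and sets up the estimator.
Section~\ref{sec:cons} states and proves the convergence theorems, their sharpness, and the negative result in higher dimensions.
Section~\ref{sec:app} spells out the cases of linear, cubic and thin plate splines.

\section{Preliminary Material}\label{sec:prelim}

\subsection{Notation}

We write $\|\cdot\|_q$ for the norm of $L^q(\I)$ and $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(\I)$, always with respect to Lebesgue measure.
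The array of all partial derivatives of order $k$ is $\nabla^k\mu$, and $\|\mu\|_{m,q}=\sum_{k\le m}\|\nabla^k\mu\|_q$.
The polynomials of degree less than $m$ form the space $\mathcal H_0$.
The symbol $|\cdot|$ denotes both the Euclidean norm and Lebesgue measure.
We put
\[ \W^q=W^{m,q}(\I)\quad(q<\infty),\qquad \W^\infty=\{\mu\in C^m(\I):\Dm\mu=0\text{ on }\partial\I\}. \]
The boundary condition in $\W^\infty$ cannot be avoided, because for $d=1$ the function $\Dm\mu^n$ vanishes outside the range of the design points.

The empirical measure of $t_1,\dots,t_n$ is $\phi_n$, and $\G_n=\sigma(t_1,\dots,t_n)$.
Random functions on $\I$ converge \emph{in measure} if they do so with respect to the product of $\PP$ and Lebesgue measure.
This is implied by convergence in probability in any $L^q$, and also by convergence in probability at almost every point.
The letters $c$ and $C$ stand for positive constants that may change from line to line.

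When $d=1$, piecewise polynomials are taken to be right-continuous.
For $g\in L^1[0,1]$, extended by zero, the maximal function is $Mg(t)=\sup_{I\ni t}|I|^{-1}\int_I|g|$, where $I$ runs over intervals.
We call $t$ a Lebesgue point of $g$ if $|I|^{-1}\int_I|g-g(t)|\to0$ as the interval $I\ni t$ shrinks.

\subsection{Orthogonal Spline Projections}

Here $d=1$.
A spline of order $m$ is a piecewise polynomial of degree less than $m$ that is of class $C^{m-2}$ (no continuity is required if $m=1$).
The following theorem is the one deep result that we quote.

\begin{theorem}[Shadrin \cite{shadrin01}; Passenbrunner and Shadrin {\cite[Proposition 2.3]{passenbrunner14}}]\label{thm:shadrin}
There are constants $c_m$ and $c_m'$, depending only on $m$, with the following property.
If $P$ is the orthogonal projection of $L^2[a,b]$ onto the splines of order $m$ with any finite set of knots, then for bounded measurable $g$
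\[ \|Pg\|_{L^\infty[a,b]}\le c_m\|g\|_{L^\infty[a,b]}\qquad\text{and}\qquad|Pg(t)|\le c_m'\,Mg(t)\quad\text{for all }t\in[a,b]. \]
\end{theorem}

We need a variant with different end conditions.
For a finite set $X\subset[0,1]$, let $V_X$ be the space of compactly supported splines of order $m$ on $\R$ with knots in $X$.
It is spanned by the B-splines on $m+1$ consecutive points of $X$, and it is $\{0\}$ if $X$ has at most $m$ points.
Let $P_X$ be the orthogonal projection onto $V_X$, which is defined on all of $L^1[0,1]$.

\begin{corollary}\label{cor:PX}
For all $X$, all $g\in L^1[0,1]$ and $1\le q\le\infty$ we have $\|P_Xg\|_q\le c_m\|g\|_q$ and $|P_Xg|\le c_m'Mg$.
\end{corollary}

\begin{proof}
Let $g$ be bounded and, for $R\ge2$, let $s_R$ be its projection in $L^2[-R,R]$ onto the splines with knots $X$.
The $s_R$ belong to the finite dimensional space of all splines on $\R$ with knots $X$, and they are bounded there because $\|s_R\|_{L^2[-R,R]}\le\|g\|_2$.
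Any limit point $s$ as $R\to\infty$ lies in $L^2(\R)$, so its two unbounded pieces vanish and $s\in V_X$.
Also $g-s\perp V_X$.
Hence $s_R\to P_Xg$ uniformly on $[0,1]$, and both bounds of Theorem~\ref{thm:shadrin} pass to $P_X$.
The pointwise bound extends to $g\in L^1$ by truncation.
The bound for $q=1$ follows from self-adjointness, and the bound for the remaining $q$ by interpolation.
\end{proof}

B-splines are the Peano kernels of the divided differences of order $m$ \cite{deboor01}.
Therefore, given $\mu\in H^m$, a function $g\in L^2$ is the $m$th derivative of some $u$ that agrees with $\mu$ on $X$ if and only if $g-\Dm\mu\perp V_X$.
This gives the classical identity
\begin{equation}\label{eq:interp}
\min\big\{\|\Dm u\|_2^2:u\in H^m,\ u=\mu\text{ on }X\big\}=\|P_X\Dm\mu\|_2^2 .
\end{equation}

\subsection{The Smoothing Spline Framework}

We return to general $d$.
Throughout, $(\lambda_n)$ is a deterministic sequence of positive numbers.

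\medskip\noindent\textbf{Assumptions:}
\begin{enumerate}
\item\label{a:space} We have $2m>d$, $1\le q\le\infty$ and $\mu^\dagger\in\W^q$. If $d\ge2$ then also $mq>d$, so that in all cases $W^{m,q}$ embeds in $C(\I)$.
\item\label{a:design} The $t_i$ are iid with a distribution $\phi_T$ whose support is $\I$.
\item\label{a:noise} The $\epsilon_i$ are iid, centered and independent of the design, and $\E|\epsilon_1|^r<\infty$ for $r=\min\{\max\{q,2\},4m\}$.
\end{enumerate}

Call $t_1,\dots,t_n$ \emph{unisolvent} if no nonzero element of $\mathcal H_0$ vanishes at all of them.
In that case \eqref{eq:fn} is coercive and strictly convex on $H^m$ for each $y\in\R^n$.
Its minimizer $u=A_ny$ is linear in $y$ and is characterized by
\begin{equation}\label{eq:EL}
n\lambda_n\langle\Dm u,\Dm v\rangle=\sum_{i=1}^n\big(y_i-u(t_i)\big)v(t_i)\qquad\text{for all }v\in H^m .
\end{equation}
If the points are not unisolvent we set $A_n=0$.
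Comparison with the zero function gives
\begin{equation}\label{eq:energy}
\sum_{i=1}^n\big(y_i-u(t_i)\big)^2+n\lambda_n\|\Dm u\|_2^2\le|y|^2 .
\end{equation}
We split the estimator into a noiseless part and a noise part:
\[ \mu^n=S_n\mu^\dagger+Z_n,\qquad S_n\mu=A_n\big(\mu(t_i)\big)_{i\le n},\qquad Z_n=A_n(\epsilon_i)_{i\le n}. \]
For $\mu,\nu\in H^m$, the choice $v=\nu-S_n\nu$ in \eqref{eq:EL} shows that
\begin{equation}\label{eq:sym}
\langle\Dm S_n\mu,\Dm\nu\rangle=\langle\Dm S_n\mu,\Dm S_n\nu\rangle+\frac1{\lambda_n}\int(\mu-S_n\mu)(\nu-S_n\nu)\dd\phi_n .
\end{equation}
The left side is thus a symmetric bilinear form, and its quadratic form is
\begin{equation}\label{eq:En}
\mathcal E_n(\mu):=\langle\Dm S_n\mu,\Dm\mu\rangle=\min_{u\in H^m}\Big\{\|\Dm u\|_2^2+\frac1{\lambda_n}\int(u-\mu)^2\dd\phi_n\Big\}.
\end{equation}

For a closed set $K\subset\I$ with non-empty interior and $\mu\in H^m$, let $S_K\mu$ be the unique minimizer of $\|\Dm u\|_2$ among the $u\in H^m$ that agree with $\mu$ on $K$.
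Varying $u$ in the direction $\mu-S_K\mu$ gives
\begin{equation}\label{eq:SK}
\|\Dm S_K\mu\|_2^2=\langle\Dm S_K\mu,\Dm\mu\rangle .
\end{equation}
The next lemma collects two standard facts.

\begin{lemma}\label{lem:basic}
Let $m,d,q$ be as in Assumption~\ref{a:space}, let the $t_i$ be iid from a distribution $\phi_T$ whose support $K$ has non-empty interior, and let $(\xi_k)$ be a basis of $\mathcal H_0$.
The following hold almost surely.
\begin{enumerate}
\item[(i)] For all large $n$ the design is unisolvent and, with $C$ independent of $n$,
\[ \|v\|_{m,q}\le C\Big(\|\Dm v\|_q+\max_k\Big|\int v\,\xi_k\dd\phi_n\Big|\Big)\qquad\text{for all }v\in W^{m,q}. \]
\item[(ii)] If $\lambda_n\to0$ then $S_n\mu\to S_K\mu$ in $H^m$ for every $\mu\in H^m$. In particular $S_n\mu\to\mu$ if $K=\I$.
\end{enumerate}
\end{lemma}

\begin{proof}
Almost surely every $t_i$ lies in $K$ and $\phi_n$ converges weakly to $\phi_T$.
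The Gram matrix of $(\xi_k)$ in $L^2(\phi_n)$ then has a positive definite limit, which gives unisolvence and the inequality in (i) for $v\in\mathcal H_0$.
For general $v$, the Poincar\'e and Sobolev inequalities provide $v_0\in\mathcal H_0$ with $\|v-v_0\|_{m,q}+\|v-v_0\|_\infty\le C\|\Dm v\|_q$, and (i) follows.

For (ii) put $u_n=S_n\mu$. By minimality,
\[ \|\Dm u_n\|_2^2+\frac1{\lambda_n}\int(u_n-\mu)^2\dd\phi_n\le\|\Dm S_K\mu\|_2^2 . \]
By (i) with $q=2$, the sequence $u_n$ is bounded in $H^m$.
A subsequence with weak limit $u$ converges uniformly, so $\int(u-\mu)^2\dd\phi_T=0$ and $u=\mu$ on $K$.
Lower semicontinuity gives $\|\Dm u\|_2\le\|\Dm S_K\mu\|_2$, and hence $u=S_K\mu$.
So the whole sequence converges weakly to $S_K\mu$.
The convergence is strong because $\|\Dm u_n\|_2\le\|\Dm S_K\mu\|_2$.
\end{proof}

\section{Consistency}\label{sec:cons}

The remaining assumption concerns the regularization.
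Since it depends on $q$ we give it a name.

\medskip\noindent\textbf{Assumption $(\Lambda_q)$:} We have $\lambda_n\to0$ and
\[
\lim_{n\to\infty}n\lambda_n^{\frac{2m+1}{2m}}=\infty\quad\text{if }1\le q\le4m,\qquad\qquad
\liminf_{n\to\infty}n\lambda_n^{\frac{2m-2/q}{2m-1}}>0\quad\text{if }4m<q\le\infty .
\]
We write $\theta$ for the exponent of $\lambda_n$ in $(\Lambda_q)$.
The two expressions for $\theta$ agree at $q=4m$, and for $\lambda_n=n^{-p}$ the assumption reduces to \eqref{eq:range}.

\begin{theorem}\label{thm:norm}
Let $d=1$. Under Assumptions~\ref{a:space}--\ref{a:noise} and $(\Lambda_q)$, $\|\mu^n-\mu^\dagger\|_{m,q}\to0$ in probability.
\end{theorem}

\begin{theorem}\label{thm:point}
Let $d=1$ and let Assumptions~\ref{a:space}--\ref{a:noise} hold with $q=1$, so that $\mu^\dagger\in W^{m,1}$ and the noise has finite variance.
Then $\Dm\mu^n(t)\to\Dm\mu^\dagger(t)$ in probability
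\begin{enumerate}
\item[(i)] for Lebesgue almost every $t$, if $(\Lambda_1)$ holds;
\item[(ii)] for every Lebesgue point $t\in(0,1)$ of $\Dm\mu^\dagger$, if $(\Lambda_\infty)$ holds.
\end{enumerate}
\end{theorem}

None of these conditions on $\lambda_n$ can be relaxed.

\begin{theorem}\label{thm:sharp}
Let $d=1$ and let the noise be standard Gaussian.
If $(\lambda_n)$ violates the condition imposed in Theorem~\ref{thm:norm}, Theorem~\ref{thm:point}(i) or Theorem~\ref{thm:point}(ii), then the corresponding conclusion fails for some $\mu^\dagger\in C_c^\infty(0,1)$ and some $\phi_T$ with a density bounded away from zero.
\end{theorem}

In higher dimensions only the Hilbert space case survives.

\begin{theorem}\label{thm:multi}
Let $d\ge2$ and let $m,q$ be as in Assumption~\ref{a:space}.
\begin{enumerate}
\item[(i)] If $q=2$, $\lambda_n\to0$ and $n\lambda_n^2\to\infty$, then $\|\mu^n-\mu^\dagger\|_{m,2}\to0$ in probability under Assumptions~\ref{a:space}--\ref{a:noise}.
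\item[(ii)] If $q\ne2$ then, for every sequence $(\lambda_n)$ and every noise distribution, there are a design density with support $\I$ and a function $\mu^\dagger\in\W^q$ such that $\|\Dm(\mu^n-\mu^\dagger)\|_q$ does not tend to zero in probability.
\end{enumerate}
\end{theorem}

\begin{remark}
Part (i) of Theorem~\ref{thm:multi} is routine and is included to complete the dichotomy.
The sharpness in Theorem~\ref{thm:sharp} concerns $\lambda_n$; we do not claim that the number of moments in Assumption~\ref{a:noise} is minimal when $q>2$.
\end{remark}

The change at $q=4m$ has a simple heuristic explanation.
Where the spline averages over a window of length $h$, the noise in $\Dm\mu^n$ has size $(n\lambda_nh)^{-1/2}$.
The uniform design has $h\approx\lambda_n^{1/(2m)}$ on the whole interval.
A cluster carrying a fixed share of the data can have the shorter window $h\approx\lambda_n^{1/(2m-1)}$, but only on a set of length about $h$.
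The second effect is the larger one in $L^q$ exactly when $q>4m$.
In a fixed design, ever tighter clusters must carry ever smaller mass, and this is why the endpoint is allowed in the second part of \eqref{eq:range}.

The next two subsections treat $S_n\mu^\dagger$ and $Z_n$ in turn.
We take $d=1$ until Section~\ref{sec:multi}, except in Lemma~\ref{lem:lambda}.

\subsection{Stability of the Noiseless Spline}

The first lemma is the form that the averaging identity of \cite{fanuel22} takes for splines.
We do not need the determinantal formula for the weights, and we give a short direct proof.

\begin{lemma}\label{lem:mix}
Let $t_1,\dots,t_n$ be unisolvent and $\lambda_n>0$.
There is a probability distribution $\pi_n$ on the subsets $X$ of $\{t_1,\dots,t_n\}$ such that
\[ \Dm S_n\mu=T_n\Dm\mu\quad\text{for all }\mu\in W^{m,1},\qquad\text{where }T_n=\sum_X\pi_n(X)P_X . \]
\end{lemma}

\begin{proof}
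Let $x_1,\dots,x_N$ be the distinct design points.
The function $\Omega(z)=\min\{\|\Dm u\|_2^2:u(x_j)=z_j\text{ for all }j\}$ is a nonnegative quadratic form on $\R^N$.
For $a\in[0,\infty]^N$ and $b\in\R^N$ put
\[ E_a(b)=\min_z\Big\{\Omega(z)+\sum_ja_j(z_j-b_j)^2\Big\}, \]
where $a_j=\infty$ stands for the constraint $z_j=b_j$.

Suppose that $0<a_j<\infty$.
Write $z_j=b_j+s$, leave out the $j$th term of the sum, and minimize over the other coordinates of $z$.
The result is a nonnegative quadratic form $\kappa s^2+2s\,\ell(b)+\Theta(b)$ in $(s,b)$.
Here $\kappa\ge0$ does not depend on $b$, $\ell$ is linear, and $\ell=0$ if $\kappa=0$.
Restoring the term $a_js^2$ and minimizing over $s$ gives
\[ E_a=\Theta-\frac{\ell^2}{\kappa+a_j}=\frac{\kappa}{\kappa+a_j}E_{a'}+\frac{a_j}{\kappa+a_j}E_{a''}, \]
where $a'$ and $a''$ are obtained by replacing $a_j$ with $0$ and with $\infty$.
Treating each coordinate in turn, we find that $E_a$ is a convex combination of the forms whose weights all lie in $\{0,\infty\}$.

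Take $a_j=\phi_n(\{x_j\})/\lambda_n$ and $b_j=\mu(x_j)$.
By \eqref{eq:En} and \eqref{eq:interp} we obtain a distribution $\pi_n$, independent of $\mu$, with
\[ \langle\Dm S_n\mu,\Dm\mu\rangle=\sum_X\pi_n(X)\|P_X\Dm\mu\|_2^2=\langle T_n\Dm\mu,\Dm\mu\rangle\qquad\text{for all }\mu\in H^m . \]
Both sides come from symmetric bilinear forms, by \eqref{eq:sym}, and $\Dm$ maps $H^m$ onto $L^2$.
Polarization therefore proves the lemma for $\mu\in H^m$.
Both $\Dm S_n$ and $T_n\Dm$ are continuous finite rank maps on $W^{m,1}$, so the general case follows by density.
\end{proof}

Lemma~\ref{lem:mix} and Corollary~\ref{cor:PX} immediately give the extension of \eqref{eq:contraction}, with no loss in the constants.

\begin{theorem}\label{thm:stab}
Let $d=1$. For all unisolvent $t_1,\dots,t_n$, all $\lambda_n>0$, all $1\le q\le\infty$ and all $\mu\in W^{m,q}$,
\[ \|\Dm S_n\mu\|_q\le c_m\|\Dm\mu\|_q\qquad\text{and}\qquad|\Dm S_n\mu(t)|\le c_m'\,M(\Dm\mu)(t)\quad\text{for }t\in(0,1). \]
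\end{theorem}

\begin{proposition}\label{prop:bias}
Let Assumption~\ref{a:design} hold and $\lambda_n\to0$.
Almost surely, $\|\Dm(S_n\mu-\mu)\|_q\to0$ for every $q$ and every $\mu\in\W^q$, and $\Dm S_n\mu(t)\to\Dm\mu(t)$ for every $\mu\in W^{m,1}$ and every Lebesgue point $t\in(0,1)$ of $\Dm\mu$.
\end{proposition}

\begin{proof}
We work on the event of Lemma~\ref{lem:basic} and show first that the sets $X$ become dense.
Let $J\subset(0,1)$ be an open interval and $0\ne\zeta\in C_c^\infty(J)$.
If $X$ misses $J$ then $P_X\Dm\zeta=0$ by \eqref{eq:interp}, so
\[ \mathcal E_n(\zeta)\le\pi_n\{X:X\cap J\ne\emptyset\}\,\|\Dm\zeta\|_2^2 . \]
The left side tends to $\|\Dm\zeta\|_2^2$ by Lemma~\ref{lem:basic}(ii), so the probability on the right tends to one.
Let $\Delta(X)$ be the length of the longest interval in $[0,1]\setminus X$.
Using finitely many $J$, we get $\pi_n\{\Delta>\delta\}\to0$ for each $\delta>0$.

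Now let $g\in C_c(0,1)$ have modulus of continuity $\omega_g$, and let $X=\{x_1<x_2<\cdots\}$ satisfy $\Delta(X)\le\delta$.
The normalized B-splines $N_j\in V_X$ are nonnegative, are supported in $[x_j,x_{j+m}]$, and have sum at most one.
If $\delta$ is small, depending on $g$, their sum equals one on the support of $g$.
Then $\|g-\sum_jg(x_j)N_j\|_\infty\le\omega_g(m\delta)$.
Since $P_X$ reproduces $V_X$, Corollary~\ref{cor:PX} gives
\[ \|T_ng-g\|_\infty\le(1+c_m)\big(\omega_g(m\delta)+\pi_n\{\Delta>\delta\}\|g\|_\infty\big). \]
Hence $T_ng\to g$ uniformly.
For $\mu\in\W^q$ the function $\Dm\mu$ lies in the $L^q$ closure of $C_c(0,1)$, and the $T_n$ are uniformly bounded on $L^q$.
This proves the first claim.

Finally, let $t\in(0,1)$ be a Lebesgue point of $g=\Dm\mu$ and let $\delta>0$.
Choose $U=[t-h,t+h]\subset(0,1)$ so that $|g-g(t)|$ has average at most $\delta$ over every subinterval of $U$ containing $t$.
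Choose $\tilde g\in C_c(0,1)$ equal to $g(t)$ on $U$ and with $\int_{[0,1]\setminus U}|g-\tilde g|\le\delta h$.
Then $M(g-\tilde g)(t)\le2\delta$ and $T_n\tilde g(t)\to g(t)$.
So $\limsup_n|T_ng(t)-g(t)|\le2c_m'\delta$, and $\delta$ was arbitrary.
\end{proof}

\subsection{Bound on the Noise -- Proof of Theorems~\ref{thm:norm} and~\ref{thm:point}}

Put $w_n=\Dm Z_n$.
The next lemma bounds $w_n$ on an interval using only an upper bound on the number of design points inside that interval.
No lower bound on the design is involved.

\begin{lemma}\label{lem:local}
Let Assumption~\ref{a:noise} hold, let $I=(a,a+h)\subset[0,1]$, and put
\[ v_n(I)=\frac1{n\lambda_n}\Big(\frac1h+\frac{h^{2m-2}\phi_n(I)}{\lambda_n}\Big). \]
Then $\E[\,|w_n(t)|^r\,|\,\G_n]\le Cv_n(I)^{r/2}$ for each $t\in[a,a+h)$.
If $r>2$ then also $\E[\,\sup_I|w_n|^r\,|\,\G_n]\le Cv_n(I)^{r/2}$.
The constant depends only on $m$, $r$ and $\E|\epsilon_1|^r$.
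\end{lemma}

\begin{proof}
Fix a unisolvent design (otherwise $w_n=0$) and write $\|\cdot\|_{(r)}$ for the $L^r$ norm with respect to the noise.
The Marcinkiewicz--Zygmund and Minkowski inequalities give $\|\sum_ib_i\epsilon_i\|_{(r)}\le C|b|$ for $b\in\R^n$.
Let $e_i=\epsilon_i-Z_n(t_i)$.
By \eqref{eq:energy}, the linear maps $\epsilon\mapsto e\in\R^n$ and $\epsilon\mapsto\sqrt{n\lambda_n}\,w_n\in L^2$ are contractions.
Hence
\begin{equation}\label{eq:moments}
\Big\|\sum_ib_ie_i\Big\|_{(r)}\le C|b|,\qquad\|\langle w_n,g\rangle\|_{(r)}\le\frac{C\|g\|_2}{\sqrt{n\lambda_n}}\qquad(b\in\R^n,\ g\in L^2).
\end{equation}

Testing \eqref{eq:EL} with $v\in C_c^\infty(I)$ shows that on $[a,a+h)$ the function $w_n$ differs by an element of $\mathcal H_0$ from
\[ R(t)=\frac{(-1)^m}{n\lambda_n}\sum_{i:\,a<t_i\le t}e_i\frac{(t-t_i)^{m-1}}{(m-1)!}. \]
Thus $w_n=\Pi w_n+R-\Pi R$ there, where $\Pi$ is the orthogonal projection of $L^2(I)$ onto $\mathcal H_0$.
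The orthonormal polynomials of degree less than $m$ on $I$ are bounded by $Ch^{-1/2}$.
With $N=n\phi_n(I)$, this and \eqref{eq:moments} give
\[
\big\|\sup_I|\Pi w_n|\big\|_{(r)}\le\frac C{\sqrt{n\lambda_nh}},\qquad
\sup_I|\Pi R|\le\frac Ch\int_I|R|,\qquad
\|R(t)\|_{(r)}\le\frac{Ch^{m-1}\sqrt N}{n\lambda_n}.
\]
The first claim follows by Minkowski's inequality.

For the second claim it remains to bound $\sup_I|R|$.
Relabel the $N$ design points in $I$ as $t_1\le\dots\le t_N$.
Summation by parts gives
\[ \sup_I|R|\le\frac{h^{m-1}}{n\lambda_n}\max_{k\le N}|e_1+\dots+e_k| . \]
We use the usual dyadic chaining.
Each set $\{1,\dots,k\}$ is a disjoint union of dyadic blocks, at most one of each length $2^l\le N$, and there are at most $N2^{-l}$ blocks of that length in $\{1,\dots,N\}$.
By \eqref{eq:moments} the maximum has $L^r$ norm at most
$C\sum_{2^l\le N}(N2^{-l})^{1/r}2^{l/2}$, which is at most $C\sqrt N$ because $r>2$.
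\end{proof}

We apply this on a partition adapted to the design, built by the bisection argument of Birman and Solomyak \cite{birman67}.

\begin{lemma}\label{lem:part}
Let Assumption~\ref{a:design} hold, $\lambda_n\to0$ and $\delta>0$.
Almost surely, for all large $n$, there is a finite family $\mathcal J_n$ of disjoint open intervals, determined by the design and covering $[0,1]$ up to finitely many points, such that
\[
\text{(a) }\ \phi_n(I)|I|^{2m-1}\le\lambda_n,\qquad
\text{(b) }\ |I|\ge\tfrac12(\lambda_n/\delta)^{\frac1{2m-1}},\qquad
\text{(c) }\ \sum_{I\in\mathcal J_n}|I|^{1-2m}\le\frac{2^{2m+2}}{\lambda_n},
\]
where (a) and (b) hold for each $I\in\mathcal J_n$.
\end{lemma}

\begin{proof}
Cut $[0,1]$ at finitely many quantiles of $\phi_T$ to obtain open intervals of $\phi_T$-mass less than $\delta$.
Almost surely their $\phi_n$-masses are also less than $\delta$ for large $n$.
Call an interval heavy if it violates (a).
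Starting from these initial intervals, replace each heavy interval by its two open halves and repeat.
Every heavy interval $J$ that occurs satisfies $|J|^{2m-1}>\lambda_n/\delta$.
So the process stops at a family $\mathcal J_n$ satisfying (a) and, for large $n$, (b).

The minimal heavy intervals are disjoint and satisfy $|J|^{1-2m}<\phi_n(J)/\lambda_n$, so the sum of $|J|^{1-2m}$ over them is at most $1/\lambda_n$.
Every other heavy interval is an ancestor of a minimal one, and passing to a parent at least halves $|J|^{1-2m}$.
The sum over all heavy intervals is therefore at most $2/\lambda_n$, and the sum over their halves is at most $2^{2m+1}/\lambda_n$.
The initial intervals contribute a constant, which is at most $1/\lambda_n$ for large $n$.
This proves (c).
\end{proof}

\begin{proposition}\label{prop:noise}
Let Assumptions~\ref{a:design} and~\ref{a:noise} hold and $\lambda_n\to0$.
Almost surely,
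\[ (n\lambda_n^\theta)^{r/2}\;\E\big[\|w_n\|_q^r\,\big|\,\G_n\big]=\begin{cases}O(1)&\text{if }q\le4m,\\ o(1)&\text{if }q>4m.\end{cases} \]
\end{proposition}

\begin{proof}
All sums are over $\mathcal J_n$.
By (a) we have $v_n(I)\le2/(n\lambda_n|I|)$.

If $q\le4m$ then $q\le r\le4m$, so $\|w_n\|_q\le\|w_n\|_r$.
Lemma~\ref{lem:local}, Jensen's inequality with weights $|I|$, and (c) give
\[
\E\big[\|w_n\|_r^r\,\big|\,\G_n\big]\le\frac C{(n\lambda_n)^{r/2}}\sum|I|^{1-\frac r2}
\le\frac C{(n\lambda_n)^{r/2}}\Big(\sum|I|^{1-2m}\Big)^{\frac r{4m}}\le C\Big(n\lambda_n^{1+\frac1{2m}}\Big)^{-r/2}.
\]

If $q>4m$ then $r=4m$.
The $\ell^q$ norm is dominated by the $\ell^{4m}$ norm, so $\|w_n\|_q^{4m}\le\sum|I|^{4m/q}\sup_I|w_n|^{4m}$.
Put $\gamma=\frac{1-4m/q}{2m-1}>0$, so that $2m+1+\gamma=2m\theta$.
By Lemma~\ref{lem:local}, (b) and (c),
\[
\E\big[\|w_n\|_q^{4m}\,\big|\,\G_n\big]\le\frac C{(n\lambda_n)^{2m}}\sum|I|^{1-2m}\,|I|^{\frac{4m}q-1}
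\le\frac C{(n\lambda_n)^{2m}}\cdot\frac1{\lambda_n}\Big(\frac\delta{\lambda_n}\Big)^\gamma=\frac{C\delta^\gamma}{(n\lambda_n^\theta)^{2m}}
\]
for large $n$.
The constant does not depend on $\delta$, which we now let tend to zero along a sequence.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:norm}]
Under $(\Lambda_q)$, Proposition~\ref{prop:noise} and Markov's inequality give $\|w_n\|_q\to0$ in probability.
With Proposition~\ref{prop:bias} this yields $\|\Dm(\mu^n-\mu^\dagger)\|_q\to0$ in probability.
Taking $v=\xi_k\in\mathcal H_0$ in \eqref{eq:EL} gives
\[ \int(\mu^n-\mu^\dagger)\xi_k\dd\phi_n=\frac1n\sum_{i=1}^n\epsilon_i\xi_k(t_i)\to0\qquad\text{almost surely}, \]
and Lemma~\ref{lem:basic}(i) completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:point}]
By Proposition~\ref{prop:bias} it is enough to show that $\E w_n(t)^2\to0$.
Lemma~\ref{lem:local} with $r=2$ and $I=(t,t+h)$ gives
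\[ \E w_n(t)^2\le\frac C{n\lambda_n}\Big(\frac1h+\frac{h^{2m-2}\phi_T(I)}{\lambda_n}\Big). \]
For almost every $t$ the distribution function of $\phi_T$ is differentiable at $t$, so that $\phi_T(I)=O(h)$.
With $h=\lambda_n^{1/(2m)}$ the bound is then $O\big(1/(n\lambda_n^{1+1/(2m)})\big)$, which proves (i).

For every $t\in(0,1)$ we have $\phi_T(I)\to0$ as $h\to0$, since $I$ is open.
With $h=L\lambda_n^{1/(2m-1)}$ for a fixed $L$, the bound becomes
$C\big(L^{-1}+o(1)\big)/\big(n\lambda_n^{2m/(2m-1)}\big)$.
Letting $n\to\infty$ and then $L\to\infty$ proves (ii).
\end{proof}

\subsection{Sharpness of the Scaling -- Proof of Theorem~\ref{thm:sharp}}

We first dispose of sequences that regularize too much.

\begin{lemma}\label{lem:lambda}
In any dimension, and for any design and noise, if $\lambda_n\not\to0$ then there is $\mu^\dagger\in C_c^\infty((0,1)^d)$ for which $\Dm\mu^n$ does not converge to $\Dm\mu^\dagger$ in measure.
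\end{lemma}

\begin{proof}
Suppose that convergence holds for every such $\mu^\dagger$.
Subtracting the case $\mu^\dagger=0$ gives $\Dm S_n\mu\to\Dm\mu$ in measure for every $\mu\in C_c^\infty$.
Along a subsequence with $\lambda_n\ge c$, inequality \eqref{eq:energy} gives $\|\Dm S_n\mu\|_2^2\le\|\mu\|_\infty^2/c$.
By Fatou's lemma $\|\Dm\mu\|_2^2\le\|\mu\|_\infty^2/c$, which is false for rapidly oscillating $\mu$.
\end{proof}

For small $\lambda_n$ the idea is that a spline which responds to a narrow bump in the data must also respond to noise.
Let $s_n(t)$ be the Euclidean norm of the linear functional $y\mapsto\Dm A_ny(t)$.
For standard Gaussian noise, $w_n(t)$ has conditional law $N(0,s_n(t)^2)$ given $\G_n$.
A \emph{block of scale $h$} is an interval $B=[x,x+(2m+2)h]\subset[0,1]$, together with its subintervals $B_k=[x+(2k+1)h,x+(2k+2)h]$ for $k=0,\dots,m$.

\begin{lemma}\label{lem:block}
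Let $\kappa>0$ and let $B$ be a block of scale $h$ with $\phi_n(B_k)h^{2m-1}\ge\kappa\lambda_n$ for all $k$.
There is $c>0$, depending only on $m$ and $\kappa$, such that
\[ s_n\ge c\,h^{-m}\big(n\phi_n(B)\big)^{-1/2}\qquad\text{on a subset of $B$ of measure at least }ch . \]
\end{lemma}

\begin{proof}
Each $B_k$ contains a design point, so the design is unisolvent.
Fix $\psi\in C_c^\infty(0,3)$ with $0\le\psi\le1$ and $\psi=1$ on $[1,2]$, and let $\zeta(t)=\psi((t-x)/h)$.
Then $\zeta=1$ on $B_0$ and $\zeta=0$ on $B_1,\dots,B_m$.
Put $u=S_n\zeta$ and $E=\mathcal E_n(\zeta)$.
By \eqref{eq:En}, $\|\Dm u\|_2^2\le E$ and $\int(u-\zeta)^2\dd\phi_n\le\lambda_nE$.
So there are points $z_k\in B_k$ with $(u-\zeta)^2(z_k)\le h^{2m-1}E/\kappa$.

Let $D$ be the divided difference at $z_0,\dots,z_m$.
The distances between these points lie between $h$ and $(2m+2)h$, and the Peano kernel of $D$ has $L^2$ norm at most $Ch^{-1/2}$.
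Hence
\[ ch^{-m}\le|D\zeta|\le|D(u-\zeta)|+|Du|\le Ch^{-m}(h^{2m-1}E)^{1/2}+Ch^{-1/2}E^{1/2}, \]
which gives $E\ge ch^{1-2m}$.
Since $E=\langle\Dm u,\Dm\zeta\rangle$ and $E\le\|\Dm\zeta\|_2^2$, it follows that
\[ \int_B|\Dm u|\ge ch^{1-m},\qquad\int_B|\Dm u|^2\le Ch^{1-2m}. \]
By the Paley--Zygmund inequality, $|\Dm u|\ge ch^{-m}$ on a subset of $B$ of measure at least $ch$.
Finally, $|\Dm u(t)|\le s_n(t)\big(\sum_i\zeta(t_i)^2\big)^{1/2}\le s_n(t)\big(n\phi_n(B)\big)^{1/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
By Lemma~\ref{lem:lambda} we may assume that it is the condition on $n\lambda_n^\theta$ that fails.
We take $\mu^\dagger=0$, so that $\Dm\mu^n=w_n$.
A standard Gaussian exceeds $\frac12$ in modulus with probability more than $\frac12$.
A random variable in $[0,1]$ with mean at least $\frac12$ is at least $\frac14$ with probability at least $\frac13$.
So if $s_n\ge s>0$ on a set $G$ determined by the design, then
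\begin{equation}\label{eq:gauss}
\PP\Big(\big|\{t\in G:|w_n(t)|>\tfrac s2\}\big|\ge\tfrac14|G|\ \Big|\ \G_n\Big)\ge\frac13 .
\end{equation}

\emph{The case $q\le4m$, and Theorem~\ref{thm:point}(i).}
Let $\phi_T$ be uniform and $h=n^{-1/(2m+1)}$.
Along a subsequence we have $\lambda_n\le Ch^{2m}$.
By Chernoff's bound, with probability tending to one every interval $[jh,(j+1)h]\subset[0,1]$ has $\phi_n$-mass between $h/2$ and $2h$.
Lemma~\ref{lem:block} then applies, with a fixed $\kappa$, to $\lfloor1/((2m+2)h)\rfloor$ consecutive blocks.
It shows that $s_n\ge ch^{-m}(nh)^{-1/2}=c$ on a set of measure at least $c$.
By \eqref{eq:gauss}, $w_n$ does not tend to zero in measure, so both conclusions fail.

\emph{The case $q>4m$, and Theorem~\ref{thm:point}(ii), for which we take $q=\infty$.}
Now $n\lambda_n^\theta\to0$ along a subsequence.
We describe one step of an inductive construction.
Suppose that we are given a distribution $\phi$ with bounded density, a nondegenerate closed interval $J\subset(0,1)$ and a number $\alpha\in(0,\frac12]$.
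For large $n$ in the subsequence put $h=(n\alpha)^{-1/(2m-2/q)}\le 1$, choose a block $B\subset J$ of scale $h$, and draw the design from
\[ \phi'=(1-\alpha)\phi+\alpha\,\mathrm{Unif}(B). \]
As $n\to\infty$ along the subsequence we have $\phi'(B)\to\alpha$ and
\[ \alpha h^{2m-1}/\lambda_n=\alpha^{1-1/\theta}(n\lambda_n^\theta)^{-1/\theta}\to\infty . \]
By Chebyshev's inequality, for large $n$ we have $\phi_n(B)\le2\alpha$ and $\min_k\phi_n(B_k)\ge\alpha/(4m+4)$ with probability at least $\frac34$.
On this event Lemma~\ref{lem:block} applies with $\kappa=1$.
Note that $h^{-m}(n\alpha)^{-1/2}=h^{-1/q}$.
By \eqref{eq:gauss} there is therefore $c_*\in(0,1]$, depending only on $m$, such that
\[ \PP\Big(\big|\{t\in B:|w_n(t)|>c_*h^{-1/q}\}\big|\ge c_*h\Big)\ge\frac14 . \]
On the event displayed, $\|w_n\|_q\ge c_*^2$.
By Fubini's theorem there is also an interior point $t$ of $B$ with $\PP(|w_n(t)|>c_*)\ge2\beta$, where $\beta=c_*/(16m+16)$.
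Right-continuity of $w_n$ and Fatou's lemma then give a nondegenerate closed interval $J'\subset J$ such that, under the design $\phi'$,
\begin{equation}\label{eq:step}
\PP\big(\|w_n\|_q\ge c_*^2\big)\ge\beta\qquad\text{and}\qquad\PP\big(|w_n(t)|>c_*\big)\ge\beta\quad\text{for all }t\in J' .
\end{equation}

Start from the uniform distribution and $J=[\frac13,\frac23]$, and repeat this step with $(\phi',J')$ in place of $(\phi,J)$.
Use increasing sample sizes $n_k$ and the weights $\alpha_1=\frac12$ and $\alpha_{k+1}=2^{-k-1}\beta/n_k$.
We obtain distributions $\phi^{(k)}$ and nested closed intervals, which have a common point $t_*$.
The $\phi^{(k)}$ converge in total variation to a distribution $\phi_T$ with a density bounded below by $\prod_k(1-\alpha_k)>0$.
Replacing $\phi^{(k)}$ by $\phi_T$ changes the probability of an event depending on $n_k$ observations by at most $n_k\sum_{l>k}\alpha_l\le\beta/2$.
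So under $\phi_T$ both inequalities in \eqref{eq:step} hold for every $n=n_k$, with $t=t_*$ and with $\beta/2$ in place of $\beta$.
Hence neither $\|w_n\|_q$ nor $w_n(t_*)$ tends to zero in probability.
\end{proof}

\subsection{Higher Dimensions -- Proof of Theorem~\ref{thm:multi}}\label{sec:multi}

Lemma~\ref{lem:mix} has an analogue in every dimension, but Corollary~\ref{cor:PX} does not.
The obstruction is classical: a disc of radius $\tau$ in the plane has capacity of order $1/\log(1/\tau)$, which decays more slowly than any power of $\tau$.

\begin{lemma}\label{lem:tube}
Let $d\ge2$, $2m>d$ and $q\ne2$, and let $Q$ be an open cube with closure in $(0,1)^d$.
There are sets $K_\tau$, $0<\tau\le1$, each the closure of its interior and with $\I\setminus Q\subset K_\tau\subset\I$, for which no constant $C$ satisfies
\begin{equation}\label{eq:false}
\|\Dm S_{K_\tau}\mu\|_q\le C\|\mu\|_{m,q}\qquad\text{for all }\tau\in(0,1]\text{ and all }\mu\in C_c^\infty(Q).
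\end{equation}
\end{lemma}

\begin{proof}
Translate and rescale the coordinates so that $Q=(-3,3)^d$; this affects only the constants.
Write $t=(t',t'')\in\R^2\times\R^{d-2}$, omitting $t''$ if $d=2$, and let $x$ be the first coordinate of $t'$.
Let $K_\tau$ be the union of $\I\setminus Q$ and the tube $\{|t'|\le\tau,\ |t''|\le1\}$.
Take a smooth $\chi$ equal to one on $[0,1]$ and to zero on $[2,\infty)$, and put
\[ \zeta_\tau(t)=\frac{x^{m-1}}{(m-1)!}\,\chi(|t'|/\tau)\,\chi(|t''|),\qquad\text{so that}\qquad\|\zeta_\tau\|_{m,s}\le C\tau^{\frac2s-1}\quad(1\le s\le\infty). \]
Since $\zeta_\tau=\zeta_1$ on $K_\tau$, we have $u:=S_{K_\tau}\zeta_\tau=S_{K_\tau}\zeta_1$.

The function $v=\partial_x^{m-1}u\in H^1$ equals one in the tube and zero outside $Q$, and we extend it by zero to $\R^d$.
For almost every $t''$ with $|t''|\le1$, the slice $v(\cdot,t'')\in H^1(\R^2)$ equals one for $|t'|\le\tau$ and zero for $|t'|\ge5$.
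Its Dirichlet integral is therefore at least $2\pi/\log(5/\tau)$.
Together with \eqref{eq:SK} this gives
\[ \frac c{\log(5/\tau)}\le\|\Dm u\|_2^2=\langle\Dm S_{K_\tau}\zeta_\tau,\Dm\zeta_1\rangle=\langle\Dm S_{K_\tau}\zeta_1,\Dm\zeta_\tau\rangle . \]
Suppose that \eqref{eq:false} holds, and apply H\"older's inequality.
If $q<2$, the first inner product is at most $C\tau^{2/q-1}$.
If $q>2$, the second is at most $C\tau^{1-2/q}$.
In both cases we reach a contradiction as $\tau\to0$.
\end{proof}

By Lemma~\ref{lem:basic}(ii), applied to designs supported on $K_\tau$, it follows that the norm bound of Theorem~\ref{thm:stab} has no analogue when $d\ge2$ and $q\ne2$.
To obtain a single design of full support we argue by Baire category, as in the uniform boundedness principle.

\begin{proof}[Proof of Theorem~\ref{thm:multi}]
(i) The term $S_n\mu^\dagger$ converges by Lemma~\ref{lem:basic}(ii).
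For large $n$, Lemma~\ref{lem:basic}(i) and \eqref{eq:EL} with $v=Z_n$ give
\[ c\lambda_n\|Z_n\|_{H^m}^2\le\lambda_n\|\Dm Z_n\|_2^2+\int Z_n^2\dd\phi_n=\frac1n\sum_{i=1}^n\epsilon_iZ_n(t_i). \]
The functional $\frac1n\sum_i\epsilon_i\delta_{t_i}$ has mean square norm $O(1/n)$ in the dual of $H^m$.
So $\lambda_n\sqrt n\,\|Z_n\|_{H^m}$ is bounded in probability, and $Z_n\to0$.

(ii) Suppose that convergence holds for every density with support $\I$ and every $\mu^\dagger\in\W^q$.
Then $\lambda_n\to0$ by Lemma~\ref{lem:lambda}.
Let $\mathcal P$ be the complete metric space of probability densities on $\I$ with the $L^1$ distance.
For $\rho\in\mathcal P$ and $\mu\in\W^q$ put
\[ \Phi_n(\rho,\mu)=\E\min\big\{1,\|\Dm(S_n\mu-\mu)\|_q\big\}, \]
where the design is drawn from $\rho$.
Subtracting the case $\mu^\dagger=0$ shows that $\Phi_n(\rho,\mu)\to0$ whenever $\rho$ has support $\I$.
Such $\rho$ form a dense $G_\delta$ subset of $\mathcal P$.

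The function $\Phi_n$ is $n$-Lipschitz in $\rho$, uniformly in $\mu$.
For fixed design points, $\mu\mapsto\Dm(S_n\mu-\mu)$ is continuous from $\W^q$ to $L^1$, and $\|\cdot\|_q$ is lower semicontinuous on $L^1$.
By Fatou's lemma, $\Phi_n$ is therefore lower semicontinuous on $\mathcal P\times\W^q$.
So the sets $\{\Phi_n\le\frac14\text{ for all }n\ge N\}$ are closed, and their union contains a dense $G_\delta$.
By Baire's theorem one of them has an interior point $(\rho_0,\mu_0)$.
Comparing $\mu_0+\mu$ with $\mu_0$, we find $\delta\in(0,1)$ and $N$ such that
\begin{equation}\label{eq:baire}
\PP\big(\|\Dm S_n\mu\|_q\le3\big)\ge\tfrac12\qquad\text{whenever }\|\rho-\rho_0\|_1\le\delta,\ \ \|\mu\|_{m,q}\le\delta,\ \ n\ge N .
\end{equation}
Note that $\rho$ need not have full support in \eqref{eq:baire}.

Choose a cube $Q$ as in Lemma~\ref{lem:tube} with $\int_Q\rho_0\le\delta/4$.
For $\tau\in(0,1]$ let
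\[ \rho=(1-\tfrac\delta4)\,\rho_0\mathbf 1_{\I\setminus Q}+b\,\mathbf 1_{K_\tau}, \]
where $b>0$ makes the total mass one.
This density has support $K_\tau$ and satisfies $\|\rho-\rho_0\|_1\le\delta$.
Let $\mu\in C_c^\infty(Q)$ with $\|\mu\|_{m,q}\le\delta$.
By Lemma~\ref{lem:basic}(ii), $S_n\mu\to S_{K_\tau}\mu$ in $H^m$ almost surely.
The event in \eqref{eq:baire} occurs infinitely often with probability at least $\frac12$, so lower semicontinuity gives $\|\Dm S_{K_\tau}\mu\|_q\le3$.
This is \eqref{eq:false} with $C=3/\delta$, contradicting Lemma~\ref{lem:tube}.
\end{proof}

\section{Application to Linear, Cubic and Thin Plate Splines}\label{sec:app}

We record what the results say in the most common cases, with $\lambda_n=n^{-p}$ and $p>0$.
Convergence means convergence in probability for every design, function and noise allowed by Assumptions~\ref{a:space}--\ref{a:noise}.

\paragraph*{1. Linear splines ($d=1$, $m=1$).}
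Here $P_X$ averages between consecutive points of $X$, so one can take $c_1=1$.
The slope of $\mu^n$ converges in $L^q$ exactly when $p<\frac23$ if $q\le4$, and exactly when $p\le\frac1{2-2/q}$ if $q>4$.
In particular, both uniform convergence and convergence at every Lebesgue point hold exactly when $p\le\frac12$.
Every bound on $p$ in \eqref{eq:range} admits $p=\frac12$.
So the range $0<p\le\frac12$, in which \cite{thorpe18} obtains convergence of bounded linear functionals, is precisely the range in which one-dimensional splines of every order $m$ converge in every norm $\|\cdot\|_{m,q}$.

\paragraph*{2. Cubic splines ($d=1$, $m=2$).}
Ciesielski \cite{ciesielski63} showed that one can take $c_2=3$ in Theorem~\ref{thm:shadrin}.
Theorem~\ref{thm:stab} then reads
\[ \|(S_n\mu)''\|_q\le3\|\mu''\|_q,\qquad1\le q\le\infty, \]
for every design with at least two distinct points and every smoothing parameter.
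The second derivative of $\mu^n$ converges at almost every point, or in $L^q$ with $q\le8$, exactly when $p<\frac45$.
For $q>8$ the condition is $p\le\frac3{4-2/q}$.
It converges uniformly, or at every Lebesgue point, exactly when $p\le\frac34$.
The familiar choice $p=\frac45$ therefore just fails to recover the second derivative, even in measure and even for the uniform design.

\paragraph*{3. Thin plate splines on the square ($d=2$, $m=2$).}
The Hessian of $\mu^n$ converges in $L^2$ for every design when $p<\frac12$.
For each $q\in(1,\infty]$ other than $2$, no exponent $p$, and indeed no deterministic sequence $\lambda_n$, makes it converge in $L^q$ for every design and every $\mu^\dagger\in\W^q$.

\end{document}
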